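\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\bA}{\mathbf A}
\newcommand{\ES}{\mathrm{ES}}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\Ps}{\Pi_{\mathrm{sub}}}

\begin{document}

\title[Duality for Coherent Choquet Risk Measures]{Approximate Kantorovich Duality for Coherent Choquet Risk Measures with Marginals that Dominate Value-at-Risk}
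\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the largest value that a coherent Choquet risk measure with prescribed marginals can assign to a nonnegative loss depending on $d$ risk factors with finite state spaces. This is an optimal transport problem over submodular capacities, and Kantorovich duality can fail for it completely. We prove that duality is restored in the tail. For arbitrary submodular marginals that dominate Value-at-Risk at level $\alpha$, the relative duality gap is at most $\min\{2de,\,4\sqrt e+4e\}$, where $e=(1-\alpha)/\alpha$. The gap thus vanishes as $\alpha\to1$, uniformly in the marginals, the loss, the state spaces and the number of factors. For fixed $d\ge2$, the order $1-\alpha$ is optimal. For Expected Shortfall marginals we find the optimal constant, and show that duality holds for all reference probabilities and losses if and only if the confidence levels are all equal or all at least $1/2$. For two such marginals we give a linear program of polynomial size. It is exact when the factor with the higher level has equally likely states and its tail consists of a whole number of them.
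\end{abstract}

\maketitle

{\small\textit{Key Words and Phrases:} Coherent Risk Measures, Optimal Transport, Submodular Capacities, Expected Shortfall, Polymatroids.}

\section{Introduction}

Financial institutions usually model their sources of risk one at a time, although their losses depend on all of them together. Counterparty credit risk is a standard example: exposures come from a market model, defaults come from a credit model, and little is known about how the two interact. When each model is a probability measure, the worst-case expected loss is the value of an Optimal Transport (OT) problem \cite{GY}. The worst-case Expected Shortfall (ES) was treated in \cite{MSW}, and worst-case spectral risk measures, with a duality theory, in \cite{GHS}. See also \cite{LWWZ} for distorted expectations over additive couplings.

Ghossoub, Saunders and Zhang \cite{GSZ} allowed the marginal models to be ambiguous. They represented them by capacities on finite spaces and found the joint capacities that maximize and minimize the Choquet integral of the loss. Their maximizer does not depend on the loss, and in their credit risk example it gives values $30\%$ to $60\%$ above the worst-case ES. It is in general not submodular, even when both marginals are. The resulting risk measure is then not coherent in the sense of \cite{ADEH}, and it can penalize diversification. This leads to the question studied here: how large can the risk be if the joint Choquet risk measure must be coherent?

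That question is an OT problem over submodular capacities, about which much less is known. Even the existence of a submodular coupling was established only recently, by B\'erczi, Geh\'er, Imolay, Lov\'asz, Maga and Schwarcz \cite{BGILMS}. Their coupling is built on a product measure and does not take a loss into account. The other natural candidate, the upper envelope of the additive couplings, need not be submodular \cite{GSZ,CW}. Transport for contamination models is studied in \cite{Caprio}. Gal and Niculescu \cite{GN} state a Kantorovich duality for supermodular couplings, which is the conjugate form of our problem. The examples below show that such a duality needs further assumptions: the ratio of the primal value to the dual value can be arbitrarily small.

In this paper we show that duality nearly holds under an assumption that is natural for capital requirements, namely that each marginal risk measure is at least as conservative as Value-at-Risk (VaR) at a high level. Write $\cU(L)$ for the worst-case coherent Choquet risk of a loss $L\ge0$ on a product of $d$ finite spaces, and $\cK(L)$ for the value of the Kantorovich dual. Our main result, Theorem~\ref{thm:main}, states that for arbitrary submodular marginals dominating $\VaR_\alpha$,
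\[
\big(1-\min\{2de,\ 4\sqrt e+4e\}\big)\,\cK(L)\ \le\ \cU(L)\ \le\ \cK(L),\qquad e=\frac{1-\alpha}{\alpha}.
\]
Neither law invariance nor any higher order of monotonicity is assumed. The program defining $\cU$ has one variable for each subset of the product space, whereas $\cK$ is a maximum over ordinary probability measures on it.

We then determine the optimal constant in two cases. If one of two marginals is $\ES_\alpha$ and the other is a spectral risk measure supported on the upper half of the loss distribution, the optimal constant is exactly $\alpha$ (Theorem~\ref{thm:spectral}). The proof also shows that the order $1-\alpha$ in the main result cannot be improved. If all marginals are Expected Shortfalls, the optimal constant depends only on the highest and lowest levels, and it equals one precisely when the levels coincide or are all at least $1/2$ (Theorem~\ref{thm:ES}). For two ES marginals at any levels, Theorem~\ref{thm:LP} computes $\cU(L)$ and an optimal coupling through a small linear program, provided that the factor with the higher level has equally likely states and a tail consisting of a whole number of them.

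The main construction starts from an average of the marginals over sections and makes it monotone by minimizing over supersets. Both devices come from \cite{BGILMS}. The rank formula is modelled on the proper amalgam of matroids \cite[Section 11.4]{Oxley}. The new step is to add a prescribed transport plan and then remove the resulting excess in the marginals, using small cylinders only. Domination of VaR guarantees that the union of two small cylinders is either small or of full capacity, and this preserves submodularity.

Section~\ref{sec:prelim} collects background material, and Section~\ref{sec:problem} states the problem. Section~\ref{sec:OT} proves the main theorem and the two sharp bounds. Section~\ref{sec:LP} gives the linear program and its dual. Section~\ref{sec:examples} contains examples, and Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

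\subsection{Capacities and Choquet Integration}
All spaces are finite and nonempty, except in Remark~\ref{rem:general}. Measures are nonnegative and additive, and inequalities between set functions hold set by set. A \emph{capacity} on $E$ is a monotone function $\gamma:2^E\to[0,1]$ with $\gamma(\emptyset)=0$ and $\gamma(E)=1$. A set function $\gamma$ is \emph{submodular} if $\gamma(A\cup B)+\gamma(A\cap B)\le\gamma(A)+\gamma(B)$ for all $A,B$. The Choquet integral of $f:E\to\mathbb R$ is
\[
\gamma(f)=\int_0^\infty\gamma(\{f\ge t\})\,dt+\int_{-\infty}^0\big(\gamma(\{f\ge t\})-1\big)\,dt .
\]
We write $\cA(\gamma)$ for the set of probability measures $p\le\gamma$.

\subsection{Risk Measures}
The functional $f\mapsto\gamma(f)$ is a coherent risk measure if and only if $\gamma$ is submodular, and every coherent, comonotonic additive risk measure has this form \cite{Schmeidler}. In that case
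\begin{equation}\label{eq:envelope}
\gamma(f)=\max_{p\in\cA(\gamma)}p(f).
\end{equation}
Let $P$ be a probability measure. Spectral risk measures correspond to the capacities $g\circ P$, where $g$ is a continuous concave distortion function. In particular, $\ES_\alpha$ corresponds to $\min\{1,P/(1-\alpha)\}$ for $\alpha\in[0,1)$. For $\alpha\in(0,1)$, the left $\alpha$-quantile $\VaR_\alpha$ is the Choquet integral for the capacity that equals one when $P(A)>1-\alpha$ and zero otherwise.

\begin{definition}
A capacity $\mu$ \emph{dominates $\VaR_\alpha$} if there is a probability measure $P$ such that $\mu(A)=1$ whenever $P(A)>1-\alpha$. Equivalently, $\mu(f)\ge\VaR_\alpha(f)$ under $P$ for all $f$.
\end{definition}

This holds for every mixture of Expected Shortfalls under $P$ at levels at least $\alpha$, and for every larger capacity.

\subsection{Rank Functions on Finite Spaces}
A \emph{rank function} on $E$ is a monotone submodular set function $\rho$ with $\rho(\emptyset)=0$. A \emph{base} of $S\subseteq E$ is a measure $q\le\rho$ carried by $S$ with $q(S)=\rho(S)$. We use three standard facts \cite{Edmonds,Fujishige}.
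\begin{enumerate}
\item[(F1)] Every measure $q\le\rho$ carried by $S$ is dominated by a base of $S$.
\item[(F2)] If $\gamma$ is a submodular capacity, each extreme point of $\cA(\gamma)$ is the vector of increments of $\gamma$ along the initial segments of some ordering of $E$.
\item[(F3)] Let $\mathcal L$ be a family of sets containing $E$, any two of which are nested or disjoint, and let $c:\mathcal L\to[0,\infty)$. Then the maximum of $q(N)$ over the measures $q$ with $q\le c$ on $\mathcal L$ is a rank function of $N$.
\end{enumerate}
The following lemma is also standard.

\begin{lemma}\label{lem:sum}
Let $\rho$ be a rank function, and let $S$ be the disjoint union of $S_1,\dots,S_k$, with $\rho(S)=\sum_j\rho(S_j)$. Then $\rho(N)=\sum_j\rho(N\cap S_j)$ for all $N\subseteq S$. Hence a measure carried by $S$ is dominated by $\rho$ as soon as its restriction to each $S_j$ is.
\end{lemma}

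\begin{proof}
Adding the sets $S_j$ to $N$ one at a time and using submodularity gives $\rho(S)-\rho(N)\le\sum_j\big(\rho(S_j)-\rho(N\cap S_j)\big)$. Thus $\rho(N)\ge\sum_j\rho(N\cap S_j)$. The reverse inequality is subadditivity.
\end{proof}

\section{Bounds on Coherent Choquet Risk Measures}\label{sec:problem}

\subsection{Problem Formulation}
Let $d\ge2$, let $\mu_i$ be a submodular capacity on $\cX_i$ for $i=1,\dots,d$, and put $\cZ=\cX_1\times\dots\times\cX_d$. For $A\subseteq\cX_i$, let $[A]_i=\{z\in\cZ:z_i\in A\}$. The $i$-th marginal of a measure $p$ on $\cZ$ is denoted by $p_i$. When $d=2$, we write $\cX,\cY$ for the spaces, $\mu,\nu$ for the capacities and $p_\cX,p_\cY$ for the marginals. We then call $\{x\}\times\cY$ a row and $\cX\times\{y\}$ a column.

\begin{definition}
The set $\Ps$ of \emph{submodular couplings} consists of the submodular capacities $\pi$ on $\cZ$ with $\pi([A]_i)=\mu_i(A)$ for all $i$ and all $A\subseteq\cX_i$. For a loss $L:\cZ\to\mathbb R$, set
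\[
\cU(L)=\max_{\pi\in\Ps}\pi(L).
\]
\end{definition}

The set $\Ps$ is a compact polyhedron. It is nonempty by repeated use of \cite[Theorem 3.3]{BGILMS}, which gives a submodular coupling of any two submodular capacities.

\subsection{The Kantorovich Bound}
The dual problem covers the loss by positions in the individual factors and adds up their risks:
\[
\cK(L)=\inf\Big\{\sum_i\mu_i(\varphi_i):\ \sum_i\varphi_i(z_i)\ge L(z)\text{ for all }z\in\cZ\Big\}.
\]
Let $\cM$ be the set of probability measures $p$ on $\cZ$ with $p_i\le\mu_i$ for all $i$.

\begin{proposition}\label{prop:weak}
For every $L$, we have $\cU(L)\le\cK(L)=\max_{p\in\cM}p(L)$.
\end{proposition}

\begin{proof}
Apply \eqref{eq:envelope} to each $\mu_i(\varphi_i)$ and use the minimax theorem to exchange the infimum with the maximum over $\prod_i\cA(\mu_i)$. Classical Kantorovich duality then gives the equality. The inequality follows from \eqref{eq:envelope}, since $\cA(\pi)\subseteq\cM$ for $\pi\in\Ps$.
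\end{proof}

To prove that $\cU(L)\ge\theta\,\cK(L)$ for all $L\ge0$, it therefore suffices to find, for each $p\in\cM$, a coupling $\pi\in\Ps$ with $\pi\ge\theta p$. By cash invariance, a loss of arbitrary sign then satisfies $\cK(L)-\cU(L)\le(1-\theta)(\cK(L)-\min L)$.

\section{The Optimal Transport Problem for Submodular Capacities}\label{sec:OT}

\subsection{Marginals that Dominate Value-at-Risk}
We first replace the reference probability by one that is small relative to the capacity.

\begin{lemma}\label{lem:trim}
Let $\mu$ be a submodular capacity that dominates $\VaR_\alpha$, and let $e=(1-\alpha)/\alpha$. There is a probability measure $u$ such that
\[
\mu(A)<1\quad\Longrightarrow\quad u(A)\le e\ \text{ and }\ u(A)\le2e\,\mu(A).
\]
\end{lemma}

\begin{proof}
Let $P$ be the reference probability and $\varepsilon=1-\alpha$. Choose $S$ maximizing $P(S)-2\varepsilon\mu(S)$ among the sets with $P(S)\le\varepsilon$. Comparison with the empty set gives $\mu(S)\le1/2$.

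Suppose that $\mu(A)<1$, so that $P(A)\le\varepsilon$. If $P(A\cup S)\le\varepsilon$, the choice of $S$ gives
\[
P(A\setminus S)\le2\varepsilon\big(\mu(A\cup S)-\mu(S)\big)\le2\varepsilon\mu(A).
\]
Otherwise $\mu(A\cup S)=1$. Then $\mu(A)\ge1/2$, and again $P(A\setminus S)\le\varepsilon\le2\varepsilon\mu(A)$. Since $P(S^c)\ge\alpha$, the measure $u=P(\,\cdot\mid S^c)$ has the required properties.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\mu_1,\dots,\mu_d$ be submodular capacities that dominate $\VaR_\alpha$. Put
\[
e=\frac{1-\alpha}{\alpha},\qquad\theta=1-\min\{2de,\ 4\sqrt e+4e\}.
\]
For every $p\in\cM$ there is $\pi\in\Ps$ with $\pi\ge\theta p$. Consequently,
\[
\theta\,\cK(L)\le\cU(L)\le\cK(L)\qquad\text{for all }L\ge0.
\]
\end{theorem}

\begin{proof}
We may assume that $\theta>0$. Put $\delta=2e$. According to which term attains the minimum, choose parameters as follows:
\begin{align*}
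&\text{Case I:}&&\kappa=d-1,&&C=\infty,&&\theta=1-d\delta;\\
&\text{Case II:}&&\kappa=e^{-1/2},&&C=\kappa/2,&&\theta=1-(\kappa+2)\delta-1/C.
\end{align*}
In both cases $\delta<1$ and $C>1$. In Case I we read $1/C=0$.

\smallskip
\emph{Step 1: the construction.} Let $u_i$ be given by Lemma~\ref{lem:trim} for $\mu_i$, and let $u=u_1\otimes\dots\otimes u_d$. For $W\subseteq\cZ$ and $z\in\cZ$, let $W_i^z$ be the set of $x\in\cX_i$ such that replacing $z_i$ by $x$ gives a point of $W$. Define
\[
H_i(W)=\sum_{z\in\cZ}u(z)\,\mu_i(W_i^z),\qquad
H=\sum_iH_i+(\kappa+1-d)\,u+\theta p,\qquad
\lambda_i=\kappa u_i+\theta p_i .
\]
Each $H_i$ is monotone and submodular, so $H$ is submodular. For $A\subseteq\cX_k$ we have $H_k([A]_k)=\mu_k(A)$, and $H_i([A]_k)=u_k(A)$ when $i\ne k$. Therefore
\begin{equation}\label{eq:excess}
H([A]_k)=\mu_k(A)+\lambda_k(A).
\end{equation}

A \emph{pair} $(W,\bA)$ consists of a tuple $\bA=(A_1,\dots,A_d)$ with $A_i\subseteq\cX_i$ and a set $W\subseteq\cZ$ containing every $[A_i]_i$. Pairs are closed under componentwise union and intersection, and
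\[
F(W,\bA)=H(W)-\sum_i\lambda_i(A_i)
\]
is submodular for these operations. For $s\in\{1,2\}$, call a pair \emph{$s$-small} if $u_i(A_i)\le se$ for all $i$ and $\sum_i\mu_i(A_i)\le sC$. Set
\[
\pi(N)=\min\Big\{1,\ \min\big\{F(W,\bA):(W,\bA)\text{ is $1$-small and }W\supseteq N\big\}\Big\}.
\]
This set function is monotone.

\smallskip
\emph{Step 2: the main estimate.} We claim that for every $2$-small pair and every index $k$,
\begin{equation}\label{eq:key}
F(W,\bA)\ \ge\ H_k(W)+\theta\big(p(W)-p_k(A_k)\big)+\frac1C\sum_{i\ne k}\mu_i(A_i).
\end{equation}
Write $c_i=\mu_i(A_i)$, $t_i=u_i(A_i)$, $w=u(W)$ and $M=\sum_{i\ne k}c_i$. We have $t_i\le\delta c_i$: this follows from Lemma~\ref{lem:trim} if $c_i<1$, and from $2$-smallness if $c_i=1$. By definition,
\[
F(W,\bA)=H_k(W)+\theta p(W)-\theta\sum_ip_i(A_i)+R,
\]
where
\[
R=\sum_{i\ne k}\big(H_i(W)-w\big)+\kappa\Big(w-\sum_it_i\Big).
\]
Since $p_i(A_i)\le c_i$, it suffices to show that $R\ge(\theta+1/C)M$.

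Consider Case I, and let $i\ne k$. The section $W_i^z$ equals $\cX_i$ when $z_k\in A_k$, and it always contains $A_i$. Thus $H_i(W)\ge t_k+(1-t_k)c_i$, and
\[
R=\sum_{i\ne k}\big(H_i(W)-t_k-(d-1)t_i\big)\ge\sum_{i\ne k}\big(1-\delta-(d-1)\delta\big)c_i=\theta M .
\]

In Case II, we use that every $B\supseteq A_i$ satisfies
\[
\mu_i(B)-u_i(B)\ge c_i\big(1-\delta-u_i(B)\big).
\]
Indeed, the left side is $1-u_i(B)$ if $\mu_i(B)=1$, and it is at least $(1-\delta)\mu_i(B)$ otherwise, by Lemma~\ref{lem:trim}. Taking $B=W_i^z$ and averaging over $z$ under $u$ gives $H_i(W)-w\ge c_i(1-\delta-w)$. Since $w\ge t_k$ and $\kappa=2C\ge M$,
\begin{align*}
R&\ge M(1-\delta-w)+\kappa(w-t_k)-\kappa\delta M\\
&\ge M(1-\delta-t_k-\kappa\delta)\ \ge\ (\theta+1/C)M .
\end{align*}
This proves \eqref{eq:key}. Because $W\supseteq[A_k]_k$, all three terms on its right side are nonnegative, and $H_k(W)\ge\mu_k(A_k)$.

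\smallskip
\emph{Step 3: domination and marginals.} Since $H_k(W)\ge\mu_k(A_k)\ge\theta p_k(A_k)$, the estimate \eqref{eq:key} gives $F(W,\bA)\ge\theta p(W)$. Hence $\pi\ge\theta p$.

Let $B\subseteq\cX_k$. If $W\supseteq[B]_k$, then \eqref{eq:key} gives $F(W,\bA)\ge H_k(W)\ge\mu_k(B)$. So $\pi([B]_k)\ge\mu_k(B)$, with equality if $\mu_k(B)=1$. If $\mu_k(B)<1$, take $W=[B]_k$, $A_k=B$ and $A_i=\emptyset$ for $i\ne k$. This pair is $1$-small by Lemma~\ref{lem:trim}, and its value is $\mu_k(B)$ by \eqref{eq:excess}. Thus $\pi([B]_k)=\mu_k(B)$ in all cases. In particular, $\pi$ is a capacity.

\smallskip
\emph{Step 4: submodularity.} Let $N,N'\subseteq\cZ$. If $\pi(N)=1$ or $\pi(N')=1$, the submodular inequality follows from monotonicity. Otherwise the two values are attained at $1$-small pairs $(W,\bA)$ and $(W',\bA')$, and
\[
\pi(N)+\pi(N')\ge F(W\cap W',\bA\cap\bA')+F(W\cup W',\bA\cup\bA').
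\]
The intersection is $1$-small, so the first term is at least $\pi(N\cap N')$. If the union is $1$-small, the second term is at least $\pi(N\cup N')$.

Suppose that the union is not $1$-small. It is still $2$-small, so \eqref{eq:key} applies to it. One possibility is that $u_k(A_k\cup A_k')>e$ for some $k$. Then $\mu_k(A_k\cup A_k')=1$, and \eqref{eq:key} shows that the second term is at least one. The other possibility is that $\sum_i\mu_i(A_i\cup A_i')>C$. Then \eqref{eq:key} and $C>1$ show that the second term is at least $C^{-1}\sum_i\mu_i(A_i\cup A_i')>1$. Either way, it is at least $\pi(N\cup N')$.
\end{proof}

\begin{remark}\label{rem:general}
The existence of a submodular coupling $\pi\ge\theta p$ extends to arbitrary measurable spaces. Given a finite measurable partition of each factor, apply Theorem~\ref{thm:main} to the quotient spaces. Assign to each measurable $N$ the value of the resulting coupling on the set of product cells that meet $N$. This defines a submodular capacity that dominates $\theta p$ and has the correct marginals on unions of cells. Any pointwise cluster point of this net, ordered by refinement, is the required coupling. We do not assert that it is continuous along monotone sequences.
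\end{remark}

\subsection{One Expected Shortfall Marginal and the Size of the Gap}
Our extremal examples use the following space. For $a>1$ and an integer $k\ge1$, let $\cX(a,k)$ consist of $n=\lfloor ak\rfloor$ points $x_1,\dots,x_n$ of probability $1/(ak)$, and at most one further point carrying the remaining probability. The capacity $\min\{1,aP\}$ gives each $x_j$ the value $1/k$, and it is additive on every set of at most $k$ points.

\begin{theorem}\label{thm:spectral}
Let $d=2$ and $\alpha\in(0,1)$. Let $\mu$ be the capacity of $\ES_\alpha$ under $P$, and let $\nu=g\circ Q$, where $g$ is a continuous concave distortion with $g(1/2)=1$. Then
\[
\cU(L)\ge\alpha\,\cK(L)\qquad\text{for all }L\ge0 .
\]
The constant $\alpha$ is optimal, even if $\nu$ is required to be a mixture of two Expected Shortfalls that dominates $\VaR_\alpha$.
\end{theorem}

\begin{proof}
Put $a=1/(1-\alpha)$ and fix $p\in\cM$. We first find a probability measure $v$ on $\cY$ with
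\begin{equation}\label{eq:v}
\big(1-p_\cY(B)\big)\,v(B^c)\ge1-\nu(B)\qquad\text{for all }B\subseteq\cY .
\end{equation}
The geometric mean is concave, so the pairs $(p_\cY,v)$ satisfying \eqref{eq:v} form a convex set. It is therefore enough to treat extreme points $p_\cY$ of $\cA(\nu)$. By (F2), we can then partition $[0,1]$ into intervals $I_y$ of length $Q(y)$ with $p_\cY(y)=\int_{I_y}g'$. Let $v(y)$ be twice the length of $I_y\cap[1/2,1]$. Suppose that the intervals indexed by $B$ have total length $s$ in $[0,1/2]$ and $t$ in $[1/2,1]$. Then $p_\cY(B)\le g(s)$ and $v(B)=2t$. Concavity and $g(s+1/2)=1$ give $1-g(s+t)\le(1-2t)(1-g(s))$, which proves \eqref{eq:v}.

Let $m=\alpha\big(p+(aP-p_\cX)\otimes v\big)$, so that $m_\cX=(a-1)P$. With $N_x=\{y:(x,y)\in N\}$, define
\[
\pi(N)=\min_{B\subseteq\cY}\Big[\sum_xP(x)\,\nu(N_x\cup B)+m\big(N\setminus(\cX\times B)\big)\Big].
\]
The bracket is monotone in $N$. It is jointly submodular in $(N,B)$, because its last term equals $m(N\cup(\cX\times B))-m_\cY(B)$. Hence $\pi$ is monotone and submodular. Its second marginal is $\nu$. Also $\pi\ge\alpha p$, because $\nu(B)\ge p_\cY(B)$ and $m\ge\alpha p$.

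For $N=A\times\cY$, the bracket equals $P(A)+P(A^c)\nu(B)+m(A\times B^c)$. Put $s=aP(A)$. The choices $B=\emptyset$ and $B=\cY$ give the values $s$ and $1$. For any $B$, \eqref{eq:v} yields
\[
m(A\times B^c)\ge\alpha\big(s-p(A\times B)\big)v(B^c)\ge\alpha\big(1-\nu(B)\big)-\alpha(1-s)^+ .
\]
If $s\ge1$, then $P(A^c)\le\alpha$ and the bracket is at least $1$. If $s\le1$, then $P(A^c)\ge\alpha$ and the bracket is at least $P(A)+\alpha s=s$. Thus the first marginal is $\mu$, and the inequality is proved.

\smallskip
For optimality, put $b=\max\{2,a\}$ and take integers $2\le r<k$ and $\ell\ge br$. Let $\cX=\cX(a,k)$, let $Q$ be uniform on $\cY=\{y_1,\dots,y_\ell\}$, and let
\[
\nu(B)=\frac rk\min\Big\{1,\frac{|B|}{r}\Big\}+\Big(1-\frac rk\Big)\min\Big\{1,\frac{b|B|}{\ell}\Big\}.
\]
This is a mixture of two Expected Shortfalls whose distortion equals one at $1/b$. It is additive on sets of at most $r$ points. Let $D=\{(x_j,y_j):j\le r\}$. The measure giving mass $1/k$ to each point of $D$ has marginals below $\mu$ and $\nu$. Completing those marginals by (F1) and coupling the remainders shows that $\cK(\mathbf 1_D)\ge r/k$.

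Let $\pi\in\Ps$. With respect to $\pi$, let $p$ be a base of $D$, and let $q$ be a sum of bases of the columns $y_{r+1},\dots,y_{2r-1}$. Then $q$ has mass at least $(r-1)/k$. Apply Lemma~\ref{lem:sum} to these columns together with the column $y_j$, for each $j\le r$. It shows that $q$ plus the atom of $p$ at $(x_j,y_j)$ is dominated by $\pi$. Hence the restriction of $p+q$ to any single row is dominated by $\pi$.

Let $A$ be the union of $\{x_1,\dots,x_r\}$ and the $k-r$ points of largest $q_\cX$-mass. Since $|A|\le k$, Lemma~\ref{lem:sum} applies to the rows of $A$, and the restriction of $p+q$ to $A\times\cY$ is dominated by $\pi$. This measure is carried by $2r-1$ columns, so
\[
\pi(D)+\frac{k-r}{ak+1}\cdot\frac{r-1}{k}\le\frac rk+\frac{2br}{\ell}.
\]
Divide by $r/k$ and let $\ell$, then $k$, then $r$ tend to infinity. The resulting upper bound on $\cU(\mathbf 1_D)/\cK(\mathbf 1_D)$ tends to $1-1/a=\alpha$.
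\end{proof}

Adding one-point factors shows that, for every $d\ge2$, the constant in Theorem~\ref{thm:main} cannot exceed $\alpha$. The worst relative duality gap therefore lies between $1-\alpha$ and $2d(1-\alpha)/\alpha$.

\subsection{Expected Shortfall Marginals}
The next lemma identifies the constraint that a submodular coupling imposes on the measures it dominates.

\begin{lemma}\label{lem:rows}
Let $d=2$ and $\mu=\min\{1,aP\}$, where $aP(x)\le1$ for all $x$. Let $\pi\in\Ps$, and let $p\le\pi$ be a measure. There is a measure $m\ge p$ with $m_\cX=aP$ such that
\[
m(A\times\{y\})\le\nu(\{y\})\qquad\text{whenever }aP(A)\le1\text{ and }y\in\cY .
\]
\end{lemma}

\begin{proof}
By (F1), extend the restriction of $p$ to each row to a base of that row, and let $m$ be the sum of these bases. If $aP(A)\le1$, Lemma~\ref{lem:sum} applies to the rows of $A$. Thus $m(A\times\{y\})\le\pi(A\times\{y\})\le\nu(\{y\})$.
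\end{proof}

\begin{theorem}\label{thm:ES}
Let $\mu_i$ be the capacity of $\ES_{\alpha_i}$ under $P_i$, where $1>\alpha_1\ge\dots\ge\alpha_d\ge0$ and $\alpha_1>0$. Put $a_i=1/(1-\alpha_i)$ and
\[
\theta=\min\Big\{1,\ \frac{a_d-1}{\min\{1,a_1-1\}}\Big\}.
\]
Then $\cU(L)\ge\theta\,\cK(L)$ for all $L\ge0$, and no larger constant is valid for all spaces and all $P_i$. In particular, $\cU=\cK$ for all spaces and all $P_i$ if and only if $\alpha_1=\alpha_d$ or $\alpha_d\ge1/2$.
\end{theorem}

\begin{proof}
Fix $p\in\cM$. We have $a_i>\theta$ and $p_i\le a_iP_i$, so $v_i=(a_iP_i-\theta p_i)/(a_i-\theta)$ is a probability measure. Let $v=v_1\otimes\dots\otimes v_d$ and
\[
m^j=\theta p+(a_j-\theta)v .
\]
The $j$-th marginal of $m^j$ is $a_jP_j$, and $m^1\ge\dots\ge m^d$. Call a subset of $\cZ$ a \emph{$j$-block} if it is obtained by fixing the coordinates $j,\dots,d$. Let $\cI$ be the set of measures $q$ with $q(\cZ)\le1$ and $q(E)\le m^j(E)$ for every $j$ and every $j$-block $E$. Any two blocks are nested or disjoint, so $\pi(N)=\max_{q\in\cI}q(N)$ is a rank function by (F3). Since $\theta p\in\cI$, we have $\pi\ge\theta p$.

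Let $A\subseteq\cX_i$. The cylinder $[A]_i$ is a union of $i$-blocks, so $\pi([A]_i)\le\mu_i(A)$. For the converse, put $s=\mu_i(A)$ and choose $t\in(0,1]$ with $ta_iP_i(A)=s$. Let $q$ be the restriction of $tm^i$ to $[A]_i$. It has mass $s$, so it suffices to show that $q\in\cI$. For $j\le i$ we have $q\le m^j$. For $j>i$ and a $j$-block $E$,
\[
q(E)\le\theta p(E)+t(a_i-\theta)v_i(A)\,v(E)=\theta p(E)+\big(s-\theta tp_i(A)\big)v(E).
\]
The measure $a_iP_i-p_i$ has mass $a_i-1$, so $s-tp_i(A)\le\min\{1,a_1-1\}$. Therefore
\[
s-\theta tp_i(A)=(1-\theta)s+\theta\big(s-tp_i(A)\big)\le1-\theta+(a_d-1)\le a_j-\theta .
\]
Hence $q(E)\le m^j(E)$, and $\pi\in\Ps$.

\smallskip
For optimality, take one-point spaces for the factors $2,\dots,d-1$, and write $a=a_1$, $b=a_d$. Let $\cX=\cX(a,k)$ and $\cY=\{y_0,\dots,y_k\}$, with $Q(y_j)=1/(bk)$ for $j\ge1$. The set $D=\{(x_j,y_j):1\le j\le k\}$ has $\cK(\mathbf 1_D)=1$.

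Given $\pi\in\Ps$, apply Lemma~\ref{lem:rows} to a base of $D$. This gives $m$ with $m(D)\ge\pi(D)$. Taking convex combinations of sets of at most $k$ points, we obtain
\begin{equation}\label{eq:frac}
\sum_{i=1}^nf_i\,m(x_i,y)\le bQ(y)\qquad\text{whenever }f\in[0,1]^n\text{ and }\sum_if_i\le k .
\end{equation}
Let $h=\min\{k-1,n-k\}$, which is positive for large $k$. Put $f_i=1-h/(k-1)$ for $i\le k$ and $f_i=h/(n-k)$ for $i>k$. Raising any one of the first $k$ entries to one makes the sum exactly $k$. Use \eqref{eq:frac} with $f$ for $y_0$, and with the $j$-th entry raised for $y_j$. Summing over the columns gives
\[
1-\frac h{k-1}+\frac hk+\frac h{k-1}\,\pi(D)\le b .
\]
As $k\to\infty$, we have $h/k\to\min\{1,a-1\}$. Thus $\limsup_k\cU(\mathbf 1_D)\le(b-1)/\min\{1,a-1\}$. Finally, $\theta=1$ exactly when $a_d\ge\min\{2,a_1\}$.
\end{proof}

\section{Linear Programming and Duality for Two Expected Shortfalls}\label{sec:LP}

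Throughout this section, $0\le\beta\le\alpha<1$, $a=1/(1-\alpha)$ and $b=1/(1-\beta)$. The marginals are $\mu=\min\{1,aP\}$ and $\nu=\min\{1,bQ\}$. Let $\cF=\{f:\cX\to[0,1]:aP(f)\le1\}$. Define $\cV(L)$ as the maximum of $p(L)$ over probability measures $p$ and measures $m$ on $\cX\times\cY$, subject to
\begin{equation}\label{eq:LP}
p\le m,\quad p_\cY\le bQ,\quad m_\cX=aP,\quad\sum_xf(x)\,m(x,y)\le bQ(y)\quad(f\in\cF,\ y\in\cY).
\end{equation}
The pair $(P\otimes Q,\,aP\otimes Q)$ is feasible. The last constraint says that, in each column, the density of $m/a$ with respect to $P\otimes Q$ has $\ES_\alpha$ at most $b$. It is thus an analogue of the pointwise density bound of Korman and McCann \cite{KM}.

\begin{theorem}\label{thm:LP}
Let $L:\cX\times\cY\to\mathbb R$.
\begin{enumerate}
\item The program has an optimal solution $(p,m)$ with $m_\cY\ge bQ$. For any such solution,
\[
\pi(N)=\min\Big\{1,\ \sum_y\min\big\{bQ(y),\ m\big(N\cap(\cX\times\{y\})\big)\big\}\Big\}
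\]
belongs to $\Ps$ and satisfies $\pi(L)\ge\cV(L)$.
\item If $P$ is uniform and $(1-\alpha)|\cX|$ is an integer, then $\cU(L)=\cV(L)$, and this $\pi$ is optimal.
\item If $P$ is arbitrary and $\beta>0$, then
\[
0\le\cU(L)-\cV(L)\le\frac{\max_xP(x)}{\beta(1-\alpha)}\,(\max L-\min L).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Among the optimal solutions, choose one that minimizes $\sum_y(bQ(y)-m_\cY(y))^+$. Suppose that $m_\cY(y)<bQ(y)$ for some $y$. Since $m$ has mass $a\ge b$, some $y'$ satisfies $m_\cY(y')>bQ(y')\ge p_\cY(y')$. Hence $m(x,y')>p(x,y')$ for some $x$. Move a small amount of the mass of $m$ from $(x,y')$ to $(x,y)$. This preserves \eqref{eq:LP}, because the total mass of column $y$ stays below $bQ(y)$. It also lowers the sum, which is a contradiction. Thus $m_\cY\ge bQ$.

Sums and truncations of rank functions are rank functions, so $\pi$ is one. Its second marginal is $\nu$, because $m_\cY\ge bQ$. Clearly $\pi(A\times\cY)\le\mu(A)$. Choose $t\in(0,1]$ with $taP(A)=\mu(A)$. Then $t\mathbf 1_A\in\cF$, so the term of column $y$ is at least $t\,m(A\times\{y\})$, and $\pi(A\times\cY)\ge\mu(A)$. The first two constraints in \eqref{eq:LP} give $p\le\pi$, and hence $\pi(L)\ge p(L)$.

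(2) Let $\pi'\in\Ps$ be optimal, and choose $p\in\cA(\pi')$ with $p(L)=\cU(L)$. Then $p_\cY\le bQ$, and Lemma~\ref{lem:rows} provides $m$ satisfying \eqref{eq:LP} for all indicator functions in $\cF$. Under the present assumption, $\cF$ is the convex hull of these functions. So $(p,m)$ is feasible, and $\cU(L)\le\cV(L)$.

(3) Let $\eta=\max_xP(x)$ and $\tau=a\eta/\beta$. We may assume that $\tau<1$, so that Lemma~\ref{lem:rows} applies. Take $(p,m)$ as in (2). For fixed $y$, order the points of positive probability by decreasing $m(x,y)/P(x)$, and let $A$ be the longest initial segment with $aP(A)\le1$. Then $aP(A)\ge1-a\eta$, and every $f\in\cF$ satisfies
\[
\sum_xf(x)\,m(x,y)\le\frac{m(A\times\{y\})}{aP(A)}\le\frac{bQ(y)}{1-\beta\tau}.
\]
Moreover,
\[
\frac{1-\tau}{1-\beta\tau}\le1-\tau(1-\beta)=1-\frac\tau b .
\]
It follows that $(1-\tau)(p,m)+\tau(P\otimes Q,\,aP\otimes Q)$ is feasible. Its value is at least $\cU(L)-\tau(\max L-\min L)$.
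\end{proof}

\begin{remark}
By the minimization formula for ES \cite{RU}, the last constraint in \eqref{eq:LP} holds if and only if there are $t(y)\ge0$ and $s(x,y)\ge0$ with
\[
m(x,y)\le aP(x)t(y)+s(x,y),\qquad t(y)+\sum_xs(x,y)\le bQ(y).
\]
The program therefore has $O(|\cX||\cY|)$ variables and constraints. Its linear programming dual is
\[
\cV(L)=\min\big\{c+aP(\varphi)+bQ(\psi+\chi)\big\},
\]
where $c\in\mathbb R$, $\varphi:\cX\to\mathbb R$, $\psi,\chi:\cY\to[0,\infty)$ and $w:\cX\times\cY\to[0,\infty)$ satisfy
\[
\big(L(x,y)-c-\psi(y)\big)^+\le\varphi(x)+w(x,y),\qquad w(x,y)\le\chi(y),\qquad aP\big(w(\cdot,y)\big)\le\chi(y).
\]
\end{remark}

\section{Examples}\label{sec:examples}

\subsection{Equal Levels and the Maximum Expected Shortfall}
Let both marginals be $\ES_\alpha$, with $\alpha>0$. In the proof of Theorem~\ref{thm:ES}, the measure $\gamma=m^1/a_1$ is then an additive coupling of the reference probabilities, and $p\le a_1\gamma$. Hence $\cU(L)=\cK(L)$ equals the Maximum Expected Shortfall. This case reduces to the problem of \cite{MSW,GHS}, and we do not claim its duality as new. It shows that the excess of $30\%$ to $60\%$ reported in \cite{GSZ} comes entirely from joint risk measures that are not coherent.

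\subsection{An Unambiguous Factor}
Suppose that $\nu=Q$ is additive and that $\mu$ is $\ES_\alpha$ on $n$ equally likely states, with $k=(1-\alpha)n\in\{1,\dots,n-1\}$. Let $\pi\in\Ps$ and $\pi_y(A)=\pi(A\times\{y\})$. By Lemma~\ref{lem:sum}, $\pi$ is the sum of its restrictions to the columns, and $\sum_y\pi_y=\mu$. Each $\pi_y$ is subadditive and at most $Q(y)$. It must therefore be additive on sets of at most $k$ points, and equal to $Q(y)$ on sets of at least $k$ points. Since $k<n$, this forces $\pi_y=Q(y)\mu$, an instance of the extremality of connected matroids \cite{Nguyen}. There is thus exactly one submodular coupling, and
\[
\pi(L)=\sum_yQ(y)\,\ES_\alpha\big(L(\cdot,y)\big).
\]
If the exposure factor is unambiguous and the credit factor is assessed by this ES, a coherent Choquet risk measure must treat them as independent. It cannot express wrong-way risk.

\subsection{High Confidence Levels}
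For ES marginals at levels $0.975$ and $0.999$, Theorem~\ref{thm:ES} gives $\cU=\cK$. For any two submodular marginals dominating $\VaR_{0.99}$, Theorem~\ref{thm:main} gives $\cU(L)\ge0.959\,\cK(L)$ for all $L\ge0$. At level $0.999$, the constant exceeds $0.995$ for two factors and $0.869$ for any number of factors.

\section{Conclusion}\label{sec:conclusion}

Requiring a joint Choquet risk measure to be coherent leads to a transport problem for which Kantorovich duality can fail completely. For submodular marginals that dominate $\VaR_\alpha$, we have shown that the worst relative gap for nonnegative losses has exact order $1-\alpha$ when the number of factors is fixed, and tends to zero uniformly in that number as $\alpha\to1$. For ES marginals, we have found the optimal constant and the levels at which duality is always exact.

Several questions remain open. We do not know the optimal constant in Theorem~\ref{thm:main}, or whether the uniform rate $\sqrt{1-\alpha}$ can be improved. We have not treated general distortions that reach one only at one, such as power distortions, nor the minimum of the Choquet integral over submodular couplings.

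\end{document}
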